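\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\spnewtheorem{requirement}{Requirement}{\bfseries}{\rmfamily}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ans}{\p{ans}}
\newcommand{\sAns}{\p{sparqlAns}}
\newcommand{\cAns}{\p{certAns}}
\newcommand{\eAns}{\p{eRAns}}
\newcommand{\adm}{\p{adm}}
\newcommand{\vars}{\p{vars}}
\newcommand{\dom}{\p{dom}}
\newcommand{\aDom}{\p{aDom}}
\newcommand{\dep}{\p{dp}}
\newcommand{\SELECT}{\textsc{select}}
\newcommand{\JOIN}{\mathbin{\textsc{join}}}
\newcommand{\UNION}{\mathbin{\textsc{union}}}
\newcommand{\OPT}{\mathbin{\textsc{opt}}}
\newcommand{\NOT}{\mathbin{\textsc{not}}}

\title{Reconciling SPARQL with Certain Answers and Query Equivalence: What Can Be Computed}
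\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SPARQL, Certain Answers and Query Equivalence}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Corman and Xiao gave five requirements for a semantics of SPARQL over a Knowledge Base (KB), and asked whether further ones can be met. We add the requirement that equivalent queries have the same answers. Without blank nodes in answers, this is possible only over KBs for which the entailment regime already returns the certain answers. With blank nodes, it is possible over every satisfiable first-order KB with the disjunction property, hence over every KB with a canonical model. We associate with such a KB a graph over which unions of conjunctive queries (CQs) have their certain answers, and every SPARQL equivalence valid on finite graphs holds. Queries with \texttt{SELECT}, \texttt{UNION} and \texttt{OPTIONAL} are decidable over this graph whenever CQs are decidable over the KB. The graph can be chosen either to keep blank nodes out of positions that do not need them, or so that blank-free answers inherit first-order rewritability and tractable data complexity from CQs. One cannot always have both, unless $\mathrm{P}=\mathrm{NP}$. The graph need not satisfy the TBox, and this is unavoidable: we give a set of existential rules with polynomial data complexity for CQs, under which a fixed SPARQL query is undecidable for every choice of canonical models.
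\end{abstract}

\section{Introduction}

SPARQL is defined over a plain graph. Queries over a \emph{Knowledge Base} (KB), which pairs data with a background theory, are traditionally given \emph{certain answers} instead. For \emph{unions of conjunctive queries} (UCQs), we know of many ontology languages in which certain answers are decidable, tractable, or computable by query rewriting. One would like to extend these results to SPARQL once, for all these languages.

This first calls for a semantics. Corman and Xiao~\cite{CX} stated five requirements that it should meet, and proposed one based on the canonical model of the KB. They left open its data complexity, first-order (FO) rewritability, and the case of other logics. The question they single out is whether a larger set of requirements can still be satisfied, since otherwise one would have a reason to fall back on the SPARQL entailment regimes~\cite{regimes}.

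A natural candidate is missing from their list. Users and optimizers replace a query by an equivalent one, and expect the answers to stay the same. Example~\ref{ex:driver} tests this on a KB taken from~\cite{CX}.

\begin{example}\label{ex:driver}\ \\
$\A=\{\p{Driver}(\p{Alice})\}$\\
$\T=\{\p{Driver}\sqsubseteq\exists\p{hasLicense}\}$\\
$q_1=\SELECT_{\{x\}}\ \p{hasLicense}(x,y)$\\
$q_2=\p{hasLicense}(x,y)$
\end{example}

Alice is a certain answer to $q_1$, so she should appear in an answer to $q_1\OPT q_2$. But $q_1\OPT q_2$ is equivalent to $q_2$, which has no certain answer. The conflict disappears if an answer may contain a blank node for the license. It is then unclear whether answers can be computed. Equivalence of SPARQL queries is undecidable, an infinite model may violate laws that hold on all finite graphs, and an algorithm for UCQs says nothing directly about negation.

We settle this question without assuming any particular ontology language. Section~\ref{sec:req} states the requirements. Section~\ref{sec:sem} shows that without blank nodes nothing can be gained over the entailment regime. It then proves that with blank nodes, a suitable graph with decidable SPARQL answers exists exactly when the KB has the disjunction property and decidable conjunctive query answering (Theorem~\ref{th:main}). This rests on a convergence theorem for FO logic (Theorem~\ref{th:limit}). Section~\ref{sec:compl} gives a variant in which, for nonempty TBoxes, the blank-free answers to a query are defined by a Boolean combination of conjunctive queries that does not depend on the TBox (Theorem~\ref{th:compile}). Our graphs are in general not models of the TBox. The same section shows that for one tractable set of existential rules, no choice of models is decidable (Theorem~\ref{th:undec}). Sections~\ref{sec:prelim} and~\ref{sec:existing} give the background, and full proofs are in the appendix.

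\section{Preliminaries}\label{sec:prelim}

We use disjoint infinite sets of individuals, blank nodes, variables, concept names and role names. A \emph{position} is a concept or role name together with one of its argument places.

\subsection{RDF and SPARQL}

A \emph{graph} is a finite or infinite set of facts $A(t)$ and $r(t,t')$ over individuals and blank nodes. As in~\cite{CX,PAG}, \emph{SUJO queries} are given by
\[q::=t\mid \SELECT_X\,q\mid q\UNION q\mid q\JOIN q\mid q\OPT q,\]
where $t$ is an atom over variables and individuals. \emph{SJO queries} are those without $\UNION$. We write $\vars(q)$ for the variables projected by $q$, and call $q$ \emph{Boolean} if there are none.

The set $\sAns(q,\G)$ consists of mappings from variables to nodes of $\G$. An atom returns its matches, $\SELECT_X$ restricts mappings to $X$, and $\UNION$ is set union. The operator $\JOIN$ returns the unions of pairs of \emph{compatible} answers, i.e.\ answers that agree on shared variables. The operator $\OPT$ returns in addition the left answers that are compatible with no right answer. Two queries are \emph{equivalent} if they have the same answers over every finite graph.

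By induction on $q$, one computes for each set $X$ of variables an FO formula $\varphi_{q,X}$ that defines the answers to $q$ with domain $X$. It does so in every structure, finite or not, and isolated elements do not affect it. Our positive results use no other property of queries. So they extend to \texttt{MINUS}, and to filters built from equality and \texttt{bound}.

\subsection{KBs, UCQs and Certain Answers}

A KB is a pair $\K=\tup{\T,\A}$. The \emph{TBox} $\T$ is a finite set of FO sentences, and the \emph{ABox} $\A$ is a nonempty finite graph without blank nodes. Individuals denote themselves, and \emph{all KBs are assumed satisfiable}. The set of individuals of $\K$ is $\aDom(\K)$, and queries over $\K$ mention no others.

A \emph{conjunctive query} (CQ) is a query $\SELECT_X\,B$ where $B$ is a join of atoms. A UCQ is a union of CQs with the same $X$. The set $\cAns(q,\K)$ contains the mappings into $\aDom(\K)$ that answer the UCQ $q$ in all models of $\K$. A Boolean CQ is \emph{certain} if it holds in all models.

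We say that $\K$ has the \emph{disjunction property} if each certain answer to a UCQ is a certain answer to one of its CQs (cf.~\cite{LW}). This is so if $\K$ has a \emph{canonical model}, i.e.\ a model with a homomorphism into every model that fixes $\aDom(\K)$.

An \emph{existential rule} is a sentence $\forall\bar x\bar y\,(B(\bar x,\bar y)\to\exists\bar z\,H(\bar x,\bar z))$, where $B$ and $H$ are conjunctions of atoms and $\bar x$ lists the variables they share. The \emph{chase} applies each rule once to each value of $\bar x$ for which $B$ has a match, creating fresh elements for $\bar z$. Its result is a canonical model~\cite{Marnette}.

\section{Querying a KB beyond UCQs: Existing Results}\label{sec:existing}

The \emph{entailed graph} of $\K$ is the set of facts over $\aDom(\K)$ that $\K$ entails. The entailment regime~\cite{regimes}, as abstracted in~\cite{CX}, evaluates $q$ over this graph. We write $\eAns(q,\K)$ for the result. It respects equivalence, but misses Alice as an answer to $q_1$ in Example~\ref{ex:driver}.

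Ahmetaj et al.~\cite{Ahmetaj} recover such answers for well-designed queries, but depart from the standard semantics when the TBox is empty. The language EQL-Lite~\cite{EQL} builds FO queries on top of the certain answers to UCQs, and so inherits their complexity. There the user marks which subqueries are read as UCQs, and the answers depend on this marking.

Other proposals evaluate queries in a distinguished model. Besides~\cite{CX}, this is done for negation over $\mathcal{ELH}_\bot$ KBs~\cite{BF}, and over core models of existential rules~\cite{EKM}. Decidability then relies on the shape of the model. The general criteria of~\cite{Feller} also bound the width of models, and concern entailment. We know of no earlier result that assumes only an algorithm for CQs.

Technically, the closest work is Rossman's proof~\cite{Rossman} that an FO sentence preserved under homomorphisms between finite structures is equivalent to a UCQ on them. We take from it the operation of attaching free copies of small pieces, and the idea of applying it in layers. Rossman uses it to make two structures agree up to a given quantifier rank. We need one sequence of structures along which all formulas converge, with a computable limit, and obtain it by quantifier elimination.

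Our undecidability proof uses two known devices: counter machines running on a grid generated by rules~\cite{OR}, and an element that absorbs matches, as in the critical instance of~\cite{Marnette}. Larroque and Mani\`ere~\cite{LM} also hide a computation from CQs, in order to study chase termination.

\section{Requirements}\label{sec:req}

Let $\ans(q,\K)$ be the answers under some semantics. The first five requirements are from~\cite{CX}. They use a family $\adm(q)$ of possible domains. It is $\{\vars(q)\}$ for an atom. Then $\SELECT_X$ intersects each member with $X$, $\UNION$ unites the two families, $\JOIN$ takes pairwise unions, and $\adm(q_1\OPT q_2)=\adm(q_1)\cup\adm(q_1\JOIN q_2)$.

\begin{requirement}[Certain answer compliance]
$\ans(q,\K)=\cAns(q,\K)$ for each UCQ $q$.
\end{requirement}
\begin{requirement}[SPARQL answer compliance]
$\ans(q,\tup{\emptyset,\A})=\sAns(q,\A)$.
\end{requirement}
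\begin{requirement}[OPT extension]
Each mapping in $\ans(q_1,\K)$ has an extension in $\ans(q_1\OPT q_2,\K)$.
\end{requirement}
\begin{requirement}[Variable binding]
If $\omega\in\ans(q,\K)$, then $\dom(\omega)\in\adm(q)$.
\end{requirement}
\begin{requirement}[Binding provenance]
If $\omega\in\ans(q_1\UNION q_2,\K)$ and $\dom(\omega)\notin\adm(q_1)$, then $\omega\in\ans(q_2,\K)$, and symmetrically.
\end{requirement}

We add the following.

\begin{requirement}[Equivalence]
If $q$ and $q'$ are equivalent, then $\ans(q,\K)=\ans(q',\K)$.
\end{requirement}

When answers may contain blank nodes, Requirement~1 is replaced by \textbf{Requirement~1$'$}: the \emph{blank-free} answers to a UCQ are its certain answers.

A \emph{graph semantics} assigns to $\K$ a graph $\G(\K)$ over $\aDom(\K)$ and blank nodes, and sets $\ans(q,\K)=\sAns(q,\G(\K))$. All operators keep their standard meaning, so Requirements~3--5 hold. We view $\G(\K)$ as a structure whose domain consists of its nodes and $\aDom(\K)$. For a graph semantics, we can ask for more than Requirement~6.

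\begin{requirement}[Finite witness]
Every FO sentence with constants from $\aDom(\K)$ that holds in $\G(\K)$ holds in some finite graph.
\end{requirement}

This implies Requirement~6, because an FO sentence can say that two queries have different answers. It also implies that any finite set of queries has the same blank-free answers over $\K$ as over a single finite graph. The chase can fail it. For instance, no finite graph satisfies the sentence saying that a role is a total, injective and non-surjective function, but an infinite path does.

Requirement~2 concerns the empty TBox only. A more robust demand is that blank nodes stay out of positions where the TBox has no use for them. We say that a set $\Pi$ of positions \emph{suffices} for $\K$ if, in every certain Boolean CQ, the variables that occur at a position outside $\Pi$ can be replaced by individuals so that the CQ remains certain. The set of all positions always suffices. For existential rules, so do the affected positions of~\cite{CGK}, since the chase puts fresh elements nowhere else. If no rule has an existential variable, then $\emptyset$ suffices.

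\begin{requirement}[Closed positions]
Given $\Pi$ that suffices for $\K$, blank nodes occur in $\G(\K)$ only at positions in $\Pi$.
\end{requirement}

For $\Pi=\emptyset$, Requirements~1$'$ and~8 force $\G(\K)$ to be the entailed graph. In particular they give Requirement~2. Our last requirement is met by any canonical model.

\begin{requirement}[TBox compliance]
$\G(\K)$ is the set of facts of a model of $\K$.
\end{requirement}

\section{Semantics}\label{sec:sem}

Section~\ref{sec:noblank} deals with Requirement~1 in its original form. Section~\ref{sec:limit} presents the model-theoretic construction, and Section~\ref{sec:answers} derives a semantics from it. Table~\ref{tab:sem} gives an overview, which includes the results of Section~\ref{sec:compl}.

\begin{table}[tb]
\centering
\begin{tabular}{lcccccl}
\toprule
\textbf{Graph} & 1$'$ & 2--5 & 7 & 8 & 9 & \textbf{Inherited from CQs}\\
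\midrule
Entailed graph & x & \checkmark & \checkmark & \checkmark & x & decidability, P, FO-rewritability\\
Chase & \checkmark & \checkmark & x & \checkmark & \checkmark & not decidability (Thm.~\ref{th:undec})\\
Theorem~\ref{th:main} & \checkmark & \checkmark & \checkmark & \checkmark & x & decidability\\
Theorem~\ref{th:compile} & \checkmark & \checkmark & \checkmark & x & x & decidability, P, FO-rewritability\\
\bottomrule
\end{tabular}
\vspace{2mm}
\caption{Requirements met by four graph semantics, for existential rules with $\Pi$ the affected positions. An ``x'' marks failure on some KB. P (data complexity) and FO-rewritability refer to blank-free answers.}\label{tab:sem}
\end{table}

\subsection{Answers without Blank Nodes}\label{sec:noblank}

The conflict in Example~\ref{ex:driver} arises on every KB where the entailment regime misses a certain answer.

\begin{proposition}\label{prop:noblank}
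Requirements~1 and~3--6 can be met together over a KB $\K$, for SUJO queries, iff $\eAns(q,\K)=\cAns(q,\K)$ for every UCQ $q$. In that case the entailment regime meets them.
\end{proposition}

In the framework of~\cite{CX}, this is the argument for the entailment regime that the authors anticipated. We now show that it no longer applies when blank nodes are allowed.

\subsection{Limit Structures}\label{sec:limit}

Fix a finite relational signature $\sigma$, with any positive arities. Structures are nonempty and may be infinite. A formula is \emph{existential positive} (EP) if it is built from atoms, equalities, true and false with $\wedge$, $\vee$ and $\exists$.

An \emph{$s$-piece} is a possibly empty set $\gamma(\bar u,\bar v)$ of relational atoms, with disjoint lists of variables $\bar u,\bar v$ such that $|\bar u|\le s$ and $1\le|\bar v|\le s$. We identify pieces that differ by a renaming, so there are finitely many.

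\begin{definition}[Free copies]
The structure $\Delta_s(I)$ extends $I$ as follows. For each $s$-piece $\gamma$ and each tuple $\bar a$ in $I$ with $I\models\exists\bar v\,\gamma(\bar a,\bar v)$, add $s+1$ disjoint tuples $\bar c$ of distinct fresh elements, each with the facts $\gamma(\bar a,\bar c)$.
\end{definition}

Mapping each copy to a witness in $I$ gives a \emph{retraction} of $\Delta_s(I)$ onto $I$, i.e.\ a homomorphism that fixes $I$. So the two structures agree on EP formulas at tuples from $I$. Also, $\Delta_s(I)$ is finite if $I$ is. Given numbers $s_1,s_2,\ldots$, let
\[G_n(I)=\Delta_{s_1}(\Delta_{s_2}(\cdots\Delta_{s_n}(I)\cdots)).\]
The order matters: passing from $n$ to $n+1$ adds a layer on the inside.

\begin{theorem}\label{th:limit}
Given $\sigma$, one can compute a sequence $s_1,s_2,\ldots$ and, for each FO formula $\varphi(\bar x)$, a number $n_\varphi$ and a Boolean combination $\varphi^*(\bar x)$ of EP formulas, such that
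\[G_n(I)\models\varphi(\bar a)\quad\text{iff}\quad I\models\varphi^*(\bar a)\]
for every $\sigma$-structure $I$, every tuple $\bar a$ in $I$ and every $n\ge n_\varphi$.
\end{theorem}

The idea is that a free copy satisfies no more EP formulas than the witness it imitates. So in $\Delta_s(I)$, an innermost block of quantifiers need only range over finitely many elements that can be named from the free variables. Each sufficiently large layer thus removes one block. Once none is left, further inner layers have no effect.

\begin{corollary}\label{cor:limit}
For every $\sigma$-structure $I$ and finite set $N$ of its elements, there is a countable $\sigma$-structure $I^*$ containing $N$ such that:
\begin{enumerate}
\item $I^*\models\varphi(\bar a)$ iff $I\models\varphi^*(\bar a)$, for all $\varphi$ and all $\bar a$ from $N$;
\item $I^*$ and $I$ satisfy the same EP sentences with constants from $N$;
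\item every FO sentence with constants from $N$ that holds in $I^*$ holds in a finite structure containing $N$;
\item FO formulas can be evaluated at arbitrary tuples of $I^*$ by an algorithm that is given $\sigma$, $N$ and an oracle for the sentences in item~2.
\end{enumerate}
\end{corollary}

Theorem~\ref{th:limit} implies Rossman's theorem. If a sentence $\varphi$ is preserved under homomorphisms between finite structures, it has the same value on $I$ and $G_n(I)$ for finite $I$. So it is equivalent to $\varphi^*$ on finite structures. And a Boolean combination of CQs that is preserved under homomorphisms is equivalent to an EP sentence.

\subsection{Limit Answers}\label{sec:answers}

To obtain a semantics, we collect all certain CQs whose variables occur only at positions in $\Pi$ into one graph. We then apply Corollary~\ref{cor:limit} to its blank nodes, leaving the entailed graph untouched.

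\begin{theorem}\label{th:main}
Let $\K$ be a KB, and let $\Pi$ suffice for $\K$. The following are equivalent.
\begin{enumerate}
\item $\K$ has the disjunction property, and CQ answering over $\K$ is decidable.
\item There is a graph $\G(\K)$ that meets Requirements~1$\,'$ and~3--8, and for which $\omega\in\sAns(q,\G(\K))$ is decidable, given a SUJO query $q$ and a mapping $\omega$.
\end{enumerate}
A single algorithm serves for all $\K$ with the disjunction property. It needs only the signature of $\K$, $\aDom(\K)$, $\Pi$, and an oracle for CQ answering over $\K$.
\end{theorem}

In particular, every ontology language with canonical models and decidable CQ answering has a decidable semantics meeting Requirements~1$'$ and~2--8. Any computable choice of a sufficient $\Pi$ will do, provided that it is empty for the empty TBox.

\begin{example}\label{ex:limit}
Add $\exists\p{hasLicense}^-\sqsubseteq\p{License}$ to the TBox of Example~\ref{ex:driver}. Let $\Pi$ consist of the second position of $\p{hasLicense}$ and the position of $\p{License}$.
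\end{example}

Here Alice is the only driver in $\G(\K)$, and both $q_2$ and $q_1\OPT q_2$ return her with blank nodes for $y$. However, some of these nodes are copies of the piece $\p{hasLicense}(\p{Alice},v)$ alone, and are not in $\p{License}$. So Requirement~9 fails.

\section{Complexity}\label{sec:compl}

In Theorem~\ref{th:main} the individuals become part of the signature, so we get no useful bound on data complexity. If Corollary~\ref{cor:limit} is applied to the whole graph instead, the translation is independent of the KB.

\begin{theorem}\label{th:compile}
Fix a finite signature $\sigma$. There is a graph semantics for the KBs over $\sigma$ with the disjunction property that meets Requirements~1$\,'$ and~2--7, is decidable relative to CQ answering, and has the following property.

From a SUJO query $q$ and a set $X$ of variables, one can compute a Boolean combination $q_X^*$ of CQs and equalities. For every such KB with a nonempty TBox, $q_X^*$ defines the blank-free answers to $q$ with domain $X$, when each CQ is interpreted by its certain answers.
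\end{theorem}

Consider a TBox $\T$ whose KBs all have the disjunction property, such as a set of existential rules. If all CQs are FO-rewritable under $\T$, then so are the blank-free answers to all SUJO queries. The same holds for data complexity in \textsc{LogSpace}, NL or P, as these classes are closed under Boolean operations.

This semantics meets Requirement~2 only because the empty TBox is treated separately, and it gives up Requirement~8. Some such loss is necessary, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:np}
There are a set $\T$ of existential rules, under which every CQ has polynomial data complexity, and a Boolean SUJO query that is NP-hard in data complexity under $\T$, for every graph semantics meeting Requirements~1$\,'$ and~8 with $\Pi$ the affected positions.
\end{proposition}

We turn to Requirement~9. It can destroy decidability, even if Requirements~6--8 are dropped.

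\begin{theorem}\label{th:undec}
There are a set $\T$ of existential rules over unary and binary predicates, and a Boolean SJO query $q$, such that:
\begin{enumerate}
\item CQ answering under $\T$ is decidable over arbitrary ABoxes, in polynomial time for each fixed CQ;
\item for every graph semantics meeting Requirements~1$\,'$ and~9, it is undecidable, given $\A$, whether $q$ has an answer over $\tup{\T,\A}$.
\end{enumerate}
\end{theorem}

On a Boolean SJO query, the three semantics of~\cite{CX} that use a canonical model all return the value of the query in that model. So they are undecidable for this TBox, whichever canonical models are chosen. For the same TBox, Theorem~\ref{th:compile} gives polynomial data complexity.

We sketch the argument. For each number $y$, the rules collect the configurations that a counter machine reaches. If a counter reaches $y$, they collect everything. A CQ can therefore only observe computations of bounded size. The query $q$ asks whether some collection is closed under transitions and contains no rejecting configuration. If the machine rejects, this is false in all models. If it accepts, this is true in every model that satisfies only certain CQs.

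\section{Conclusion and Perspectives}

We asked whether the requirements of~\cite{CX} are compatible with query equivalence. Without blank nodes, they are so only where the entailment regime is already complete for UCQs. With blank nodes, a decidable graph semantics exists exactly for the KBs with the disjunction property and decidable CQ answering. In general, it cannot also be asked to evaluate queries in a model.

Our positive results establish what is possible, and are not yet practical proposals. The translation $\varphi\mapsto\varphi^*$ comes with no elementary bound. A query may have infinitely many answers with blank nodes, and Example~\ref{ex:limit} shows that negation can expose violations of the TBox. Bag semantics, aggregates and property paths are not covered.

It would be interesting to know which TBoxes admit a decidable graph semantics meeting Requirements~1$'$ and~2--9 together. For existential rules this needs finite controllability, i.e.\ that a UCQ which is not certain fails in some finite model. We do not know whether finite controllability and FO-rewritability together are sufficient.

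\appendix

\section{Proof of Proposition~\ref{prop:noblank}}

The entailment regime evaluates queries over a finite graph, so it meets Requirements~3--6. This gives the ``if'' direction and the last claim.

Conversely, assume that $\ans$ meets Requirements~1 and~3--6 over $\K$. Let $q$ be the union of the CQs $\SELECT_X\,B_i$ for $1\le i\le n$. The inclusion $\eAns(q,\K)\subseteq\cAns(q,\K)$ always holds.

We may assume that the sets $\vars(B_i)$ are pairwise distinct. Indeed, joining $B_i$ with a copy of one of its atoms on fresh variables does not change the CQ's answers in any graph. Let
\[U=B_1\UNION(B_2\UNION\cdots).\]
Over any graph, the answers to $q$ are the restrictions to $X$ of the answers to $U$. So $q\OPT U$ is equivalent to $U$.

Let $\omega\in\cAns(q,\K)$. By Requirements~1, 3 and~6, it has an extension $\omega'\in\ans(U,\K)$. By Requirement~4, $\dom(\omega')=\vars(B_i)$ for some $i$, which is unique. Applying Requirement~5 down the nested union gives $\omega'\in\ans(B_i,\K)$. Now $B_i$ is equivalent to the CQ $\SELECT_{\vars(B_i)}B_i$, so $\omega'$ is a certain answer to that CQ. Hence $\omega'$ maps $B_i$ into the entailed graph, and $\omega\in\eAns(q,\K)$. \qed

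\section{Proofs of Theorem~\ref{th:limit} and Corollary~\ref{cor:limit}}

Let $\mathcal B_0$ be the set of Boolean combinations of EP formulas. Let $\mathcal B_{d+1}$ be the set of Boolean combinations of formulas $\exists\bar y\,\psi$ with $\psi\in\mathcal B_d$, where $\bar y$ may be empty. Writing $\forall$ as $\neg\exists\neg$, every formula belongs to some $\mathcal B_d$.

Fix $s$. A \emph{shape} is a way to name elements of $\Delta_s(I)$ by tuples from $I$. The \emph{trivial} shape has arity one, and $\tau(a)=a$. Every other shape $\tau$ consists of an $s$-piece $\gamma(\bar u,\bar v)$, a copy number and a variable of $\bar v$. It has arity $|\bar u|$, and $\tau(\bar a)$ is the corresponding fresh element attached to $\bar a$. There are finitely many shapes, and each element has exactly one name. The name $\tau(\bar a)$ is \emph{defined} iff $I\models D_\tau(\bar a)$, where $D_\tau$ is the EP formula $\exists\bar v\,\gamma$, or true for the trivial shape.

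A \emph{translation} of $\varphi(x_1,\ldots,x_k)$ for shapes $\tau_1,\ldots,\tau_k$ is a formula $\varphi'$ such that, for all $I$ and all defined names,
\[\Delta_s(I)\models\varphi(\tau_1(\bar a_1),\ldots,\tau_k(\bar a_k))
\quad\text{iff}\quad I\models\varphi'(\bar a_1,\ldots,\bar a_k).\]

\begin{lemma}\label{lem:translate}
For all $s$ and all shapes, a formula in $\mathcal B_d$ has a computable translation in $\mathcal B_d$.
\end{lemma}

\begin{proof}
Two names are equal iff they have the same shape and the same arguments. A relational atom with only trivial shapes translates to itself, since $\Delta_s$ adds no fact between elements of $I$. An atom with a nontrivial shape holds iff all its fresh elements lie in one copy and it is one of the facts added with that copy. This is a disjunction of conjunctions of equalities between arguments.

Translation commutes with the Boolean connectives. Finally, $\exists\bar y\,\psi$ becomes the disjunction, over all shapes $\bar\tau$ for $\bar y$, of the formulas $\exists\bar b\,(\bigwedge_j D_{\tau_j}(\bar b_j)\wedge\psi')$, where $\psi'$ is the corresponding translation of $\psi$. So EP formulas translate to EP formulas, and each $\mathcal B_d$ is preserved. \qed
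\end{proof}

\begin{lemma}\label{lem:drop}
For $\varphi\in\mathcal B_{d+1}$ one can compute a number $s(\varphi)$ such that, for all $s\ge s(\varphi)$ and all shapes, $\varphi$ has a computable translation in $\mathcal B_d$.
\end{lemma}

\begin{proof}
It is enough to treat $d=0$, since the outer blocks of quantifiers can then be translated as in Lemma~\ref{lem:translate}. Consider $\exists\bar y\,\psi$ with $\psi\in\mathcal B_0$. Put $\psi$ in disjunctive normal form over its EP components. Move the disjunctions and quantifiers of the unnegated components outward. Remove their equalities by substitution, or move them out if both sides are free. We are left with formulas
\[\varphi(\bar x)=\exists\bar y\,(\alpha(\bar x,\bar y)\wedge\neg\beta(\bar x,\bar y)),\]
where $\alpha$ is a conjunction of relational atoms and $\beta$ is EP. Let $s\ge|\bar x|+|\bar y|$.

Let $\bar c$ be a tuple in $\Delta_s(I)$, and let $P$ be the set of elements of $I$ that occur as arguments in the names of its entries. Let $W$ be the set of all elements whose names have all their arguments in $P$. Then $W$ contains $\bar c$, and $W\cap I=P$. Moreover, a fact that contains a fresh element of $W$ lies entirely in $W$.

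We claim that if $\varphi(\bar c)$ holds, then it has a witness in $W$. Take any witness $\bar d$, and let $\bar v$ list the variables of $\bar y$ whose values are outside $W$. Assume that there is at least one. Let $\gamma(\bar u,\bar v)$ consist of the atoms of $\alpha$ that contain a variable of $\bar v$, with $\bar u$ their other variables. This is an $s$-piece.

Let $\bar b$ be the values of $\bar u$. Each of them is in $W$ and shares a fact with an element outside $W$, so it is in $P$. Applying the retraction gives $I\models\exists\bar v\,\gamma(\bar b,\bar v)$. Hence $s+1$ copies of $\gamma$ are attached to $\bar b$, all inside $W$. One of them, say $\bar e$, contains no entry of $\bar c\bar d$.

Let $\bar d'$ be $\bar d$ with the values of $\bar v$ replaced by $\bar e$. Then $\alpha(\bar c,\bar d')$ holds. Let $h$ send $\bar e$ to the former values of $\bar v$, and fix every other element. The only facts that contain an entry of $\bar e$ are in $\gamma(\bar b,\bar e)$, so $h$ is an endomorphism of $\Delta_s(I)$. It sends $\bar c\bar d'$ to $\bar c\bar d$. Since $\beta$ is EP and fails at $\bar c\bar d$, it fails at $\bar c\bar d'$. This proves the claim.

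The possible names of elements of $W$ form a finite list of expressions in the arguments of $\bar c$. This list depends only on $s$ and on the shapes of $\bar c$. So $\exists\bar y$ can be replaced by a finite disjunction over such names. Each disjunct says that the chosen names are defined and satisfy $\alpha\wedge\neg\beta$. By Lemma~\ref{lem:translate}, it can be written in $\mathcal B_0$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{th:limit}.}
Enumerate all formulas as $\varphi_1,\varphi_2,\ldots$, and let $\varphi_i^0=\varphi_i$. For $n=1,2,\ldots$, choose $s_n\ge1$ so large that Lemma~\ref{lem:drop} applies to each of $\varphi_1^{n-1},\ldots,\varphi_n^{n-1}$ that is not in $\mathcal B_0$. Let $\varphi_i^n$ be the translation of $\varphi_i^{n-1}$ for $s_n$ and trivial shapes. We take it from Lemma~\ref{lem:drop} in the cases just mentioned, and from Lemma~\ref{lem:translate} otherwise. Each $s_n$ and each $\varphi_i^n$ is computable.

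Since $G_n(I)=G_{n-1}(\Delta_{s_n}(I))$, induction on $n$ gives
\[G_n(I)\models\varphi_i(\bar a)\quad\text{iff}\quad I\models\varphi_i^n(\bar a)\]
for all $I$ and all $\bar a$ in $I$.

Let $\varphi=\varphi_i\in\mathcal B_d$. Put $n_\varphi=i+d$ and $\varphi^*=\varphi_i^{i+d}$, which is in $\mathcal B_0$. For $n\ge n_\varphi$ we have $G_n(I)=G_{n_\varphi}(J)$, where $J$ is obtained from $I$ by the remaining inner layers. So $G_n(I)\models\varphi(\bar a)$ iff $J\models\varphi^*(\bar a)$. As $J$ retracts onto $I$, this holds iff $I\models\varphi^*(\bar a)$. \qed

\paragraph{Proof of Corollary~\ref{cor:limit}.}
Let $\Theta$ be the set of sentences with constants from $N$ that hold in $G_n(I)$ for all large $n$. It is consistent by compactness. By Theorem~\ref{th:limit} it is complete, and it contains $\varphi(\bar a)$ iff $I\models\varphi^*(\bar a)$. So $\Theta$ is decidable with the oracle.

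We use the effective completeness theorem (see~\cite{Harizanov}). It states that from a decision procedure for a complete consistent theory, Henkin's construction yields a countable model together with a decision procedure for its domain and for the truth of formulas at its tuples. The construction is uniform in the given procedure. Let $I^*$ be this model of $\Theta$, with each constant identified with its value. Items~1 and~4 follow. Item~2 holds because each $G_n(I)$ retracts onto $I$.

For item~3, let $\varphi(\bar a)\in\Theta$. Choose a finite substructure $I_0$ of $I$ that contains $N$, and witnesses for those EP components of $\varphi^*(\bar a)$ that are true in $I$. The other components remain false in $I_0$, so $I_0\models\varphi^*(\bar a)$. Hence $\varphi(\bar a)$ holds in the finite structure $G_{n_\varphi}(I_0)$. \qed

\section{Proof of Theorem~\ref{th:main}}

Item~2 implies item~1, by Requirement~1$'$ and because $\UNION$ is set union.

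For the converse, let $I_\Pi$ be the union of the entailed graph with a copy of each certain Boolean CQ whose variables occur only at positions in $\Pi$. Each copy uses fresh blank nodes for its variables. The blank-free facts of $I_\Pi$ are those of the entailed graph.

\begin{lemma}\label{lem:collect}
A Boolean CQ over $\K$ holds in $I_\Pi$ iff it is certain.
\end{lemma}

\begin{proof}
Each copy maps into every model of $\K$, and the copies share only individuals. So $I_\Pi$ maps into every model. Conversely, since $\Pi$ suffices, every certain CQ has an instance that was copied into $I_\Pi$. \qed
\end{proof}

We now absorb the individuals into the signature, as in~\cite{AG}. Let $\sigma'$ contain the predicates of $\K$ all of whose positions are in $\Pi$. For each role $r$ of $\K$ and each $a\in\aDom(\K)$, add a unary predicate $r(a,\cdot)$ if the second position of $r$ is in $\Pi$, and a unary predicate $r(\cdot,a)$ if the first is.

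A $\sigma'$-structure $H$ describes a graph $\p{gr}(H)$: read its elements as blank nodes, decode its facts, and add the entailed graph. Let $J$ be the $\sigma'$-structure with $\p{gr}(J)=I_\Pi$ whose domain consists of the blank nodes of $I_\Pi$ and one isolated element.

A Boolean CQ over $\sigma'$ holds in $J$ iff its decoding is certain. One direction is Lemma~\ref{lem:collect}, and the other is the definition of $I_\Pi$. So the EP sentences true in $J$ are decidable from CQ answering, and so is the entailed graph. Apply Corollary~\ref{cor:limit} to $J$ with $N=\emptyset$, and let
\[\G(\K)=\p{gr}(J^*).\]

An FO statement about $\p{gr}(H)$ translates effectively into one about $H$, in the same way for all $H$. Replace each existential quantifier by a disjunction over the individuals, together with a quantifier over the non-isolated elements of $H$. Replace blank-free atoms by their truth values. Replace by false the atoms with a blank node outside $\Pi$, and the equalities between a blank node and an individual. Encode the remaining atoms in $\sigma'$. This translation sends EP sentences to EP sentences.

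By item~2 of the corollary and Lemma~\ref{lem:collect}, the Boolean CQs true in $\G(\K)$ are the certain ones. With the disjunction property, this gives Requirement~1$'$. Item~3 gives Requirement~7, and hence Requirement~6. Requirements~3--5 hold for any graph, and Requirement~8 holds for any $\p{gr}(H)$. Finally, item~4 applied to the translations of the formulas $\varphi_{q,X}$ gives the algorithm. \qed

\section{Complexity Proofs}

\subsection{Proof of Theorem~\ref{th:compile}}

If $\T=\emptyset$, let $\G(\K)=\A$. Otherwise let $\Pi$ contain all positions, and view $I_\Pi$ as a $\sigma$-structure $I$ containing $N=\aDom(\K)$. Let $\G(\K)$ be the set of facts of $I^*$, with the elements outside $N$ read as blank nodes.

Requirement~1$'$ follows from Lemma~\ref{lem:collect}, item~2 of Corollary~\ref{cor:limit} and the disjunction property. Requirement~7 follows from item~3, after relativizing quantifiers to the elements that are in $N$ or occur in a fact. Decidability follows from item~4.

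In $\varphi_{q,X}$, treat the individuals of $q$ as further free variables, and replace atoms outside $\sigma$ by false. By item~1, a blank-free mapping with domain $X$ is an answer iff it satisfies $\varphi_{q,X}^*$ in $I$. Write this formula as a Boolean combination $q_X^*$ of CQs and equalities. By Lemma~\ref{lem:collect}, the answers to these CQs in $I$ that range over $N$ are their certain answers. \qed

\subsection{Proof of Proposition~\ref{prop:np}}

Both lower bounds use the usual encoding of negation by $\OPT$. For a fresh variable $z$, let $q_1\NOT q_2$ stand for
\[\SELECT_{\vars(q_1)}\big((q_1\OPT(q_2\JOIN\p{One}(z)))\JOIN\p{Two}(z)\big).\]
If $\p{One}$ and $\p{Two}$ are nonempty and disjoint, this returns the answers to $q_1$ that are compatible with no answer to $q_2$. The ABoxes in our reductions tacitly contain $\p{One}(a_1)$ and $\p{Two}(a_2)$ for two further individuals, and our rules do not mention these concepts. Requirement~1$'$ then ensures that they are nonempty and disjoint in $\G(\K)$. It also ensures that $\A\subseteq\G(\K)$.

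Let $\T$ consist of the following rules, for $i=1,2,3$:
\begin{align*}
\p{At}(y,x)\wedge\p{Next}(x,x')\wedge\p{V}(x')&\to\exists y'\,(\p{Prev}(y',y)\wedge\p{At}(y',x')\wedge\p{Col}_i(y',x'))\\
\p{Prev}(y',y)\wedge\p{Col}_i(y,x)\wedge\p{V}(x)&\to\p{Col}_i(y',x)\\
\p{V}(x)&\to\exists w\,\p{Prev}(w,w)\\
\p{Prev}(y,y)\wedge\p{V}(x)&\to\p{At}(y,x)\wedge\p{Col}_i(y,x)
\end{align*}

\paragraph{CQs are tractable.}
In the chase of any ABox, give depth $0$ to the individuals and to the single element $w$. An element $y'$ created by the first rule is one deeper than $y$. A match of a CQ with $k$ variables misses some depth $j\in\{1,\ldots,k+1\}$. Sending all its values deeper than $j$ to $w$ gives another match. So only the elements of depth at most $k$ matter. There are polynomially many of them, and their facts are derived without deeper elements.

\paragraph{Hardness.}
We reduce from 3-colorability. Given an instance with vertices $v_1,\ldots,v_n$, let $\A$ contain its edges as $\p{Edge}$ facts, the facts $\p{V}(v_j)$ and $\p{Next}(v_{j-1},v_j)$ for $1\le j\le n$, and $\p{At}(y_0,v_0)$. Using $\NOT$, let $q$ say that some $y$ with an outgoing $\p{At}$ edge satisfies both of the following:
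\begin{itemize}
\item each $x$ in $\p{V}$ has $\p{Col}_i(y,x)$ for some $i$;
\item there is no \emph{conflict} $\p{Edge}(x,x')\wedge\p{Col}_i(y,x)\wedge\p{Col}_i(y,x')$, for any $i$.
\end{itemize}
If $q$ holds in $\G(\K)$, such a $y$ gives a proper coloring.

Conversely, let $\kappa$ be a proper coloring. Consider the Boolean CQ with variables $y_1,\ldots,y_n$ and atoms
\[\p{At}(y_n,v_n),\quad \p{Prev}(y_j,y_{j-1}),\quad \p{Col}_{\kappa(v_j)}(y_j,v_j),\quad \p{Col}_{\kappa(v_j)}(y_n,v_j)\qquad(1\le j\le n).\]
It has exactly one match in the chase, and there $y_n$ carries only the colors given by $\kappa$. So this CQ is certain, and its conjunction with a conflict at $y_n$ is not. By Requirement~1$'$, some node of $\G(\K)$ has an $\p{At}$ edge, colors all of $v_1,\ldots,v_n$, and has no conflict. The position of $\p{V}$ is not affected, since $\p{V}$ occurs in no rule head. By Requirements~8 and~1$'$, $\p{V}$ therefore has no other members. So $q$ holds. \qed

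\subsection{Proof of Theorem~\ref{th:undec}}

Fix a deterministic two-counter machine with initial state $Q_0$ and halting states $\p{Acc}$ and $\p{Rej}$. On input $n$ it starts with counters $(n,0)$. We choose it so that no decidable set contains all accepted inputs and no rejected input. This is possible because two-counter machines simulate Turing machines, up to a computable encoding of the input~\cite{Minsky}.

Each state is used as a concept name. We write $\top(u)$ for ``$u$ occurs in a fact over the predicates of $\T$'', so a rule with $\top$ abbreviates finitely many rules. The TBox $\T$ is as follows, where $Q$ ranges over the states and $i$ over $\{1,2\}$. We abbreviate $Q(c)\wedge\p{C}_1(c,x_1)\wedge\p{C}_2(c,x_2)$ by $Q[c,x_1,x_2]$.
\begin{align}
\p{Num}(x)&\to\exists x'\,(\p{S}(x,x')\wedge\p{Num}(x'))\label{r:succ}\\
\p{Num}(x)&\to\exists w\,(\p{Num}(w)\wedge\p{S}(w,w)\notag\\
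&\qquad\qquad{}\wedge\p{Zero}(w)\wedge\p{Full}(w))\label{r:w}\\
\p{Num}(x_1)\wedge\p{Num}(x_2)&\to\exists c\;Q[c,x_1,x_2]\label{r:cell}\\
Q[c,x_1,x_2]\wedge Q'[d,x_1',x_2']\wedge\theta&\to\p{E}(c,d)\label{r:move}\\
\p{Zero}(y)\wedge\top(u)&\to\p{Ok}(y,u)\wedge\p{Ge}(u,y)\label{r:zero}\\
\p{Ok}(y,u)\wedge\p{S}(y,y')&\to\p{Ok}(y',u)\label{r:ok}\\
\p{Ge}(x,y)\wedge\p{S}(x,x')\wedge\p{S}(y,y')&\to\p{Ge}(x',y')\label{r:ge}\\
\p{S}(x,x)\wedge\top(y)&\to\p{Ge}(x,y)\label{r:loop}\\
\p{Num}(y)\wedge\p{Init}(c)&\to\p{In}(y,c)\label{r:init}\\
\p{In}(y,c)\wedge\p{E}(c,d)\wedge\p{Ok}(y,d)&\to\p{In}(y,d)\label{r:close}\\
\p{In}(y,c)\wedge\p{C}_i(c,x)\wedge\p{Ge}(x,y)&\to\p{Full}(y)\label{r:over}\\
\p{Full}(y)\wedge\top(u)&\to\p{In}(y,u)\label{r:full}
\end{align}
There is one rule~\eqref{r:move} for each transition from $Q$ to $Q'$. If it increments counter $i$, then $\theta$ is $\p{S}(x_i,x_i')$. If it decrements counter $i$, then $\theta$ is $\p{S}(x_i',x_i)$. If it is taken when counter $i$ is zero, then $\theta$ is $\p{Zero}(x_i)$. For an unchanged counter, the primed and unprimed variables are the same.

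The two items of the theorem are Lemmas~\ref{lem:easy} and~\ref{lem:hard}.

\begin{lemma}\label{lem:easy}
CQ answering under $\T$ is decidable, in polynomial time for each fixed CQ.
\end{lemma}

\begin{proof}
Consider the chase of an arbitrary ABox $\A$. If $\A$ has no $\p{Num}$ fact, no element is created and the claim is clear. Otherwise rule~\eqref{r:w} creates a single element $w$. Let $m$ be the number of individuals plus one.

Call the elements created by~\eqref{r:succ} \emph{numerals}, and those created by~\eqref{r:cell} \emph{cells}. A cell is determined by its state and its two \emph{counters} $x_1,x_2$. Individuals and $w$ have depth $\dep=0$. A numeral is one deeper than its unique $\p{S}$-predecessor. The depth of a cell is the larger depth of its counters. Both $\p{S}$-edges and $\p{E}$-edges change the depth by at most one.

\smallskip\noindent\emph{Step 1: the relation $\p{In}$.}
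For an element $y$, let $R(y)$ be the set of $c$ such that $\p{In}(y,c)$ follows from the $\p{In}$ facts of $\A$ by rules~\eqref{r:init} and~\eqref{r:close}, using the other facts of the chase. Then $\p{Full}(y)$ holds iff it is in $\A$, or $y=w$, or rule~\eqref{r:over} applies to some $c\in R(y)$. If $\p{Full}(y)$ fails, then $R(y)=\{c\mid\p{In}(y,c)\}$. We claim:
\begin{equation}
\text{if } c\in R(y) \text{ and } \dep(c)>\dep(y)+m, \text{ then~\eqref{r:over} applies to } y \text{ and } c.\tag{$*$}
\end{equation}
Indeed, such a $c$ is a cell obtained by~\eqref{r:close}, so $\p{Ok}(y,c)$ holds. As $c$ is not an individual, this fact originates from~\eqref{r:zero}. So there is an $\p{S}$-path from a $\p{Zero}$ element to $y$. A shortest one has length $\ell\le\dep(y)+m$. Some counter $x$ of $c$ is a numeral of depth greater than $\ell$. Rules~\eqref{r:zero} and~\eqref{r:ge} give $\p{Ge}(x,y)$, which proves~$(*)$.

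\smallskip\noindent\emph{Step 2: facts of bounded depth can be computed.}
Run the chase without creating elements deeper than $D+m+1$. This takes time polynomial in $|\A|+D$. It yields all facts on elements of depth at most $D$. For predicates other than $\p{In}$ and $\p{Full}$, this is because a fact can be derived without elements deeper than its own arguments. Now let $\dep(y)\le D$. Either all of $R(y)$ has depth at most $\dep(y)+m$ and is found, or some member of depth $\dep(y)+m+1$ is found. In the second case $(*)$ yields $\p{Full}(y)$, and then~\eqref{r:full} applies.

\smallskip\noindent\emph{Step 3: matches have bounded depth.}
Take a match of a CQ with $k$ variables. Let $V$ contain its values, the counters of the cells among them, and all elements of depth $0$. At most $3k$ elements of $V$ have positive depth. So for some $j\le3k(m+1)$, no element of $V$ has its depth in $\{j+1,\ldots,j+m+1\}$. Call the elements of $V$ beyond this gap \emph{deep}.

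Let $\pi$ send deep numerals to $w$. Let it send a cell with counters $x_1,x_2$ to the cell with the same state and counters $\pi(x_1),\pi(x_2)$. It fixes all other elements of $V$. We check that $\pi$ preserves the facts on $V$. Only facts with a deep element need attention.
\begin{itemize}
\item A numeral can only be in the concepts $\p{Num}$ and $\p{Full}$, and $w$ is in both. A cell is only in its state. The $\p{C}_i$ facts are preserved by definition.
\item An $\p{S}$-edge with one deep end has two deep ends, and is sent to $\p{S}(w,w)$.
\item An $\p{E}$-edge with a deep end comes from~\eqref{r:move}. Its premises are facts on $V$ that are already known to be preserved.
\item Consider $\p{Ok}(y,u)$ or $\p{In}(y,u)$, where $y$ is never a cell. If $y$ is deep, the image follows from~\eqref{r:zero} or~\eqref{r:full} at $w$. Otherwise $u$ is deep. Then $\p{Ok}(y,u)$ originates from~\eqref{r:zero}, and $\p{In}(y,u)$ implies $\p{Full}(y)$ by~$(*)$. In both cases the fact also holds for $\pi(u)$.
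\item Consider $\p{Ge}(x,y)$. If $y$ is a deep numeral, the image follows from~\eqref{r:zero}. If $x$ is one, it follows from~\eqref{r:loop}. Otherwise the fact contains a cell. Cells have no $\p{S}$-edges, so the fact comes directly from~\eqref{r:zero} or~\eqref{r:loop}, and so does its image.
\end{itemize}
Since $\pi$ fixes the individuals, every answer has a match of depth at most $D=3k(m+1)$. By Step~2, such a match can be searched for within the stated time. \qed
\end{proof}

Let $q$ be the SJO query
\begin{align*}
\SELECT_\emptyset\Big(&\big(\p{Num}(y)\NOT(\p{In}(y,c)\JOIN\p{Rej}(c))\big)\\
&\NOT\big((\p{In}(y,c)\JOIN\p{E}(c,d))\NOT\p{In}(y,d)\big)\Big).
\end{align*}
It says that for some $y$ in $\p{Num}$, the set $\{c\mid\p{In}(y,c)\}$ avoids $\p{Rej}$ and is closed under $\p{E}$. Let $\A_n$ contain $\p{Zero}(0)$, the facts $\p{Num}(j)$ for $j\le n$, the facts $\p{S}(j,j+1)$ for $j<n$, and $\p{Init}(c_0)$ and $Q_0[c_0,n,0]$.

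\begin{lemma}\label{lem:hard}
Let $\G$ meet Requirements~1$\,'$ and~9 for $\tup{\T,\A_n}$. Then $q$ holds in $\G$ if the machine accepts $n$, and fails in $\G$ if it rejects $n$.
\end{lemma}

\begin{proof}
As $\G$ is a model, the path $0,\ldots,n$ extends to an infinite $\p{S}$-walk $t_0,t_1,\ldots$ of elements of $\p{Num}$.

Suppose that the machine rejects $n$. Rules~\eqref{r:cell} and~\eqref{r:move}, applied to the $t_j$, give an $\p{E}$-path in $\G$ that follows the run from $c_0$ to an element of $\p{Rej}$. By~\eqref{r:init}, every $y$ in $\p{Num}$ has $\p{In}(y,c_0)$. So no $y$ witnesses $q$.

Suppose that the machine accepts $n$, and let $b$ exceed all counter values in the run. In the chase of $\A_n$, the elements reachable from $0$ by $\p{S}$ form a tree. It has no $\p{S}$-edge to or from the rest of the chase, and its only $\p{Zero}$ element is $0$. Call the distance from $0$ the \emph{value} of an element of this tree. For $x,y$ in the tree, $\p{Ge}(x,y)$ implies that the value of $x$ is at least that of $y$.

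Let $y$ have value $b$. By induction along $\p{E}$, each member of $R(y)$ has its counters in the tree and describes a configuration of the run. So rule~\eqref{r:over} never applies to $y$, and no $c$ in $\p{Rej}$ has $\p{In}(y,c)$. Hence the Boolean CQ
\[\p{S}(0,y_1)\wedge\p{S}(y_1,y_2)\wedge\cdots\wedge\p{S}(y_{b-1},y_b)\wedge\p{In}(y_b,c)\wedge\p{Rej}(c)\]
is not certain. By Requirement~1$'$ it fails in $\G$. So in $\G$, the set $\{c\mid\p{In}(t_b,c)\}$ avoids $\p{Rej}$.

Finally, $\G$ satisfies~\eqref{r:zero} and~\eqref{r:ok}, so $\p{Ok}(t_b,d)$ holds for every target $d$ of an $\p{E}$-edge in $\G$. By~\eqref{r:close}, the set is closed under $\p{E}$. Thus $t_b$ witnesses $q$. \qed
\end{proof}

For any graph semantics as in the theorem, the set of $n$ such that $q$ holds over $\tup{\T,\A_n}$ contains all accepted inputs and no rejected input. It is therefore undecidable. \qed

\end{document}
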